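# Reachability in Rate-Limited Serverless Function Scheduling with Binary-Encoded Timeouts Is EXPSPACE-Complete, Even without Affinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language APP lets users of a serverless platform choose the workers on which each function runs. De Palma et al. showed that deciding whether a function can reach a worker, or whether two functions can meet there, takes linear time in APP and is PSPACE-complete in its affinity-aware extension aAPP. Their semantics is untimed.

We add per-function timeouts and a platform-wide limit of one request per time unit, and show that neither bound survives. With numbers in binary and load thresholds given as rational percentages, both problems are EXPSPACE-complete, already for one fixed two-worker APP script in which only the numbers vary. Shortest witnesses can be doubly exponentially long. If an analyser may overestimate timeouts by a fixed factor greater than one, both problems are PSPACE-complete, for APP and aAPP with arbitrarily many workers. They remain PSPACE-hard when the factor is exponentially large.

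## 1 Introduction

A Functions-as-a-Service platform receives requests to execute functions and assigns each request to a machine, called a *worker*. The language APP [4] gives users control of this assignment. A script lists the preferred workers of each function and says when a worker is too busy, in which case the request moves down the list.

Such a script can send sensitive code to the wrong machine. De Palma, Giallorenzo, Mauro, Trentin and Zavattaro [3] therefore study *reachability* (can a given function run on a given worker?) and *co-occurrence* (can two given functions run there together?). Both take linear time in APP. Both are PSPACE-complete in aAPP, where a function can require other functions to be present on its worker (affinity) or absent from it (anti-affinity).

The linear-time algorithm rests on a flooding argument [3, Lemma 1]. To push a function onto a worker, request it until all the workers it prefers are saturated. This assumes that instances can pile up for as long as needed. Real platforms stop a function when its timeout expires, and they throttle requests. Either measure alone leaves the possible traces unchanged, because a finite trace can be sped up or slowed down. Together they can make flooding impossible, so that the untimed analysis reports placements that never occur. A timed semantics is left as future work in [3]. We determine how much of the complexity classification survives these two measures.

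*Contributions.* We restrict the transition system of [3] to the traces that are possible with per-function timeouts and at most one request per time unit (Sec. 2). Numbers are binary and, as in the NP-hardness proof of [3], percentages may be rational.

With one worker, APP stays linear. With two, it simulates any Turing machine whose tape length is proportional to the largest timeout (Sec. 3). Hence both problems are EXPSPACE-complete for every language between APP and aAPP. In particular, no polynomial-space algorithm exists, and this needs no complexity assumption. The simulation also gives a tight space bound and doubly exponential witnesses (Sec. 4).

That simulation depends on exact timing, so we then allow an analyser to stretch all timeouts by a factor ρ (Sec. 5). For each fixed ρ > 1 and arbitrarily many workers, the problems are PSPACE-complete. Hardness holds for APP with integer percentages, even if ρ is given in binary.

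## 2 aAPP with Timeouts

We recall the semantics of [3, Appendix A]. Each worker v has a capacity cap(v), and each function f has a positive integer occupancy occ(f). A configuration assigns a multiset of function instances to each worker. We write count(v) for the number of instances on v and load(v) for their total occupancy.

A policy gives each function, through its tag, a list of *blocks*. A block names some workers, a strategy for choosing among them, and some options. A named worker v is *valid* for f if load(v) + occ(f) ≤ cap(v) and all options of the block hold:

- `capacity_used` q% requires load(v) + occ(f) ≤ q·cap(v)/100;
- `max_concurrent_invocations` c requires count(v) < c.

In aAPP a block can also require given tags to be present on v or absent from v. The *negatively polarised* fragment allows only absence requirements.

A request for f creates an instance on a valid worker of the first block that has one. This transition has label (start, f, v). If no block has a valid worker, the label is (fail, f) and nothing changes. Any instance can terminate at any moment, with label (done, f, v).

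In our constructions each function has its own tag with `followup: fail`. Each block names one worker, so strategies are irrelevant. We write ⟨v⟩ for a block without options and list any options after a bar. The option "load < θ" abbreviates `capacity_used` with

q = 100(θ − 1 + occ(f))/cap(v).

The grammar of [3] has integer percentages, but the proof of its Theorem 4 uses rational ones to express absolute bounds, and so do we. Theorem 1 and its consequences use this convention. Theorem 4 does not.

We now add time. Number the *requests* of a trace, that is, its start and fail labels, by 1, 2, …. "At request t" refers to the configuration in which request t is served. Initial instances count as created by request 0.

**Definition 1 (Timeouts).** Let d assign a positive integer to each function. A trace *respects* d if its done labels can be matched with instances so that an instance of f created by request i is absent at every request after i + d(f). The trace is *exact* if, moreover, that instance is present at each of the requests i+1, …, i+d(f) that occur.

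These are the traces of the natural real-time model. If requests are at least one time unit apart and instances of f run for at most d(f) units, the trace respects d. Conversely, a trace that respects d can be timed by serving request i at time i and placing each termination at the time of the preceding request.

**Definition 2 (Timed reachability and co-occurrence).** The input is a policy, the occupancies and capacities, an initial configuration, timeouts d, and a worker v. TReach asks whether a trace that respects d leads to a configuration with a given function on v. TCoOccur asks the same for two given functions together.

For example, let w have capacity 100, and let g have occupancy 100 and the single block ⟨w⟩. Let f have occupancy 1, timeout 50, and blocks ⟨w⟩⟨u⟩. Without timeouts, 101 requests put f on u. With them, f reaches u only while g runs on w. Overflow has become a test for the presence of another function. Our reductions are built from such tests, and all of them start from the empty configuration.

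## 3 Reachability and Co-Occurrence in Timed APP

Time has no effect if there is nowhere to overflow to.

**Proposition 1.** *With a single worker, TReach and TCoOccur take linear time in APP and in negatively polarised aAPP.*

*Proof.* In these languages, removing instances from a worker keeps it valid. So if an untimed trace places f, we can instead empty the worker and request f. If it places f and g together, we can empty the worker and request them in the order in which those two instances were created. These traces respect any timeouts. The timed and untimed problems therefore coincide, and the latter take linear time [3, Theorems 1, 2 and 5]. ∎

For two workers we need some terminology. A *machine* 𝓜 is a nondeterministic one-tape Turing machine that runs on n ≥ 3 cells. The first cell, the inner cells and the last cell initially hold blanks □_first, □_inner and □_last. The head starts on the first cell in a non-accepting state q₀, moves at every step, and cannot leave the tape. The machine *accepts n* if some computation on n cells reaches an accepting state. These are linear bounded automata on unary input [10]. Thus a set S ⊆ {3, 4, …} is accepted by a machine exactly when {1ⁿ : n ∈ S} is in NSPACE(n).

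A *template* is a TReach instance with fixed workers, functions and blocks and an empty initial configuration, whose numbers depend on a parameter n ≥ 3. Its occupancies, capacities and absolute thresholds are integer polynomials in n, and its timeouts are integer polynomials of degree at most one. For a fixed template, instance n has O(log n) bits.

### 3.1 From Machines to Moving Sums

A script can inspect only the count and the load of a worker. We first show that one sum suffices to drive a computation.

A *sum system* consists of a finite set R ⊆ ℤ² of rules and a finite set G ⊆ ℤ of goals. An *N-run* of length m is a sequence of integers a₁, …, a_m such that

(s_k, a_{k+1}) ∈ R for 0 ≤ k < m,

where s_k = a_{k−N+1} + … + a_k and a_j = 0 for j ≤ 0. The run is *accepting* if s_m ∈ G.

**Lemma 1.** *From a machine 𝓜 one can compute in polynomial time a sum system, with numbers polynomial in |𝓜|, such that the following holds for all n ≥ 3 and N = n − 1. If 𝓜 accepts n, there is an accepting N-run. If there is an accepting N-run of length m, then 𝓜 accepts n in at most m steps.*

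*Proof.* We describe computations by tiles in the usual way [5], and then encode the tiles by a telescoping sum.

A *tile* has a parity π ∈ {0,1}, a kind c ∈ {first, inner, last}, and labels (α, β, ℓ, r). The labels give a cell's contents before and after a step, and the head movements across its left and right borders. For tape symbols γ and states q, the possible labels are:

- (γ, γ, −, −), for an idle cell;
- (γ, (q,γ), q→, −) and (γ, (q,γ), −, q←), for an arriving head;
- ((q,γ), γ′, −, q′→) or ((q,γ), γ′, q′←, −), for a transition from (q,γ) to (q′,γ′) that moves right or left, respectively.

Tiles of kind first have ℓ = −, and tiles of kind last have r = −. Consider a row of n tiles of kinds first, inner, …, inner, last, with matching borders. If its α-labels spell a machine configuration, its β-labels spell a successor configuration. Every step of 𝓜 is described by such a row.

Let ⊥ be a new symbol. A triple (x, y, z), where z is a tile, is *allowed* in three cases:

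1. x = y = ⊥, c(z) = first, π(z) = 0, and α(z) = (q₀, □_first).
2. x = ⊥, y is a tile, c(y) ≠ last, c(z) ≠ first, π(z) = 0, α(z) = □_{c(z)}, and r(y) = ℓ(z).
3. x and y are distinct tiles, c(z) = c(x), π(z) ≠ π(x), α(z) = β(x), r(y) = ℓ(z), and c(y) = last exactly when c(z) = first.

Put x_k = ⊥ for k ≤ 0. Call a tile sequence x₁, …, x_m *legal* if (x_{k−N}, x_k, x_{k+1}) is allowed for 0 ≤ k < m. Cut it into rows of length n, so that x_{k−N} lies above x_{k+1}. If m > n, then x_{n+1} has kind first, which forces x_n to have kind last. The complete rows then describe a computation on n cells.

In a legal sequence, x_k ≠ x_{k−N} for all k ≥ 1. For k ≤ N this is clear. If n divides k, then x_{k−N} has kind first and x_k does not. In the remaining case the two tiles lie in consecutive rows and differ in parity.

Call a legal sequence *accepting* if x_{m−N} is a tile whose β-label contains an accepting state. Such a tile is not x₁, since the head leaves the first cell. So m > n, the row of that tile is complete, and 𝓜 accepts n in at most m steps. Conversely, an accepting computation yields an accepting sequence: list its rows, then add idle tiles for the cells to the left of the head.

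Now identify ⊥ and the tiles with the numbers 0, …, g−1, and put κ(i) = i + 2gi². Then

κ(i) − κ(j) = (i − j)(1 + 2g(i + j)).

This difference is zero only if i = j. Otherwise it determines the pair (i, j): its residue modulo 2g gives i − j, and division gives i + j. Define

- R = {(κ(y) − κ(x), κ(z) − κ(y)) : (x, y, z) is allowed};
- G = {κ(y) − κ(x) : x ≠ y are tiles and β(x) contains an accepting state}.

For a legal sequence put a_k = κ(x_k) − κ(x_{k−1}). Then s_k = κ(x_k) − κ(x_{k−N}), so we obtain an N-run.

Every N-run arises in this way, by induction on its length. Suppose a₁, …, a_k comes from the legal sequence x₁, …, x_k, and the rule (s_k, a_{k+1}) comes from (x, y, z). If k = 0, then s_k = 0 forces x = y, and hence both are ⊥. If k ≥ 1, then x_k ≠ x_{k−N}, so s_k determines (x, y) = (x_{k−N}, x_k). In both cases we can take x_{k+1} = z. The same decoding shows that the run is accepting exactly when the sequence is. ∎

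### 3.2 From Moving Sums to Two Workers

Fix a sum system and N ≥ 2. Let b be a positive integer larger than the absolute value of every number in R and G, and put

D = 5N + 3,  M = 2b(N+1),  U = 2MD + 1,  K = (2M+1)U.

For each s that is a goal or the first component of a rule, put θ_s = Nb + s. Then 0 < θ_s < M.

There are two workers, u and w, both of capacity 21K. In the table, (s,a) ranges over R, the index of stop ranges over G, and θ ranges over M and the numbers θ_s.

| Function | Occupancy | Timeout | Blocks, in order |
|---|---|---|---|
| pad | K | 4 | ⟨w⟩ |
| tick | 2K | 2 | ⟨u ∣ count < N+1, load < M⟩ ⟨w⟩ |
| final | 2K + MU | 2 | ⟨u ∣ count < N+1⟩ ⟨u ∣ load < 2M⟩ ⟨w⟩ |
| probe_θ | 3K + θU | 1 | ⟨u ∣ load < θ⟩ ⟨w⟩ |
| seed | M | D | ⟨u ∣ count < 1⟩ |
| fill | b | D | ⟨w ∣ load < 7K + MU⟩ ⟨u ∣ load < 2M⟩ |
| step_{s,a} | b + a | D | ⟨w ∣ load < 7K + θ_s U⟩ ⟨u ∣ load < θ_s + 1⟩ |
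| stop_s | 2M | D | ⟨w ∣ load < 7K + θ_s U⟩ ⟨u ∣ load < θ_s + 1⟩ |
| goal | 1 | D | ⟨w ∣ load < 7K + 2MU⟩ ⟨u⟩ |

The idea is that u stores the last N terms of a run as occupancies. A probe bounds their sum from below, and the second block of a step bounds it from above. A tick checks that no stored instance has terminated early.

Call the first four kinds of function *heavy* and the others *light*. At any request there are at most D light instances, of total occupancy at most 2MD < U. There are at most four heavy instances, and every function has occupancy below 4K. So the capacity 21K never rejects a request.

The functions fill, step, stop and goal are *writers*. The *level* of a writer is the number θ for which its first block has threshold 7K + θU. A *write* is a request that places a writer on u. The next lemma shows that every write ends a round of five requests.

**Lemma 2.** *In a trace from the empty configuration that respects the timeouts, let request t be a write of level θ.*

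1. *Requests t−4, …, t−1 place on w, in order, a pad, a pad, a tick or a final, and some probe_{θ′}. If the third is a tick, then θ′ ≥ θ.*
2. *No heavy instance is on u at requests t−2, t−1 and t.*
3. *At requests t−1 and t, worker u holds at most N instances. At request t−2 it holds at most N+1. If it holds N+1, they were created by requests t−5, t−10, …, t−5(N+1).*

*Proof.* At request t we have load(w) ≥ 7K + θU. Give pad weight 1, tick and final weight 2, and probes weight 3. By the timeouts, heavy instances can only come from requests t−4, …, t−1, and their weights are at most 1, 1, 2 and 3, respectively.

The load of w exceeds K times the total weight on w by less than 2MU + U = K. So the total weight is 7, which gives the stated pattern. If the third instance is a tick, then load(w) < 7K + (θ′+1)U, and so θ′ ≥ θ. This proves (1).

Only heavy functions with timeout at most 2 can be placed on u. Such an instance present at t−2, t−1 or t would come from one of the requests t−4, …, t−1. All of those went to w, which proves (2).

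If two light instances are on u together, the younger is not a seed, because a seed needs u to be empty. It was therefore created by a write. By (1), the two were created at least five requests apart. The instances on u at request t−2 were created in the interval [t−5N−5, t−5]. Those present at t−1 or t were created in [t−5N−4, t−5]. This proves (3). ∎

Call a write t *full* if u holds N+1 instances at request t−2.

**Lemma 3.** *If a trace from the empty configuration respects the timeouts and places goal on u, then there is an accepting N-run whose length is at most the number of requests.*

*Proof.* The level 2M of goal exceeds the index of every probe. By Lemma 2(1), its round uses final. Let t* be the first write whose round uses final. Earlier writes use tick, so none of them places goal. Their second blocks all require load(u) < 2M. Hence:

(†) No write before t* occurs while a stop is on u.

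The write t* is full, because its final went to w. Let t be the least number such that t, t+5, …, t* are all full writes, and write t* = t + 5m. For −N ≤ k ≤ m, let *instance k* be the one created by request t + 5(k−1).

*The initial window.* Since t is full, instances −N, …, 0 are on u at request t−2. Only the oldest can be a seed, so the others were created by writes. In particular t−5 is a write, and by the choice of t it is not full.

At request t−7, worker u therefore holds exactly the N instances −N, …, −1. The tick of that request went to w, so their load is at least M. None of them is a goal, and by (†) none is a stop. Fills and steps have occupancy below 2b, so N of them cannot reach load M. Thus instance −N is a seed. Instances 1−N, …, 0 were written while this seed was on u. Since θ_s < M for all s, they are all fills.

*The steps.* For k > −N, let b + a_k be the occupancy of instance k. We have just shown that a_k = 0 for k ≤ 0. Fix k with 0 ≤ k < m, and consider the write r = t + 5k, which creates instance k+1.

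The write r+5 is full, so instances k−N+1, …, k are still on u at request r+3. They were therefore present at requests r−1 and r. By Lemma 2(3), nothing else was on u then. So load(u) equals Nb + s_k at both requests. These N instances were created by writes, and by (†) they are fills or steps. Hence Nb + s_k < M.

Let θ be the level of write r, and let probe_{θ′} be its probe. The probe went to w, so

θ ≤ θ′ ≤ Nb + s_k < M.

Thus instance k+1 is not a fill. It is some step_{s,a} or stop_s, with θ = θ_s. Its second block gives Nb + s_k ≤ θ_s. The two inequalities yield s = s_k.

*Acceptance.* At request t*−2, worker u holds instances m−N, …, m, and its load is at least 2M. At most one seed, together with fills and steps, gives load less than M + 2b(N+1) = 2M. So one of these instances is a stop, and its index is positive.

Each instance j with 1 ≤ j < m is present when instance j+1 is written. By (†), instances 1, …, m−1 are therefore steps, and instance m is the stop. It follows that a₁, …, a_{m−1} is an N-run with s_{m−1} ∈ G. ∎

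**Lemma 4.** *If there is an accepting N-run, then an exact trace from the empty configuration places goal and tick together on u.*

*Proof.* Let a₁, …, a_m be the run. Request seed, and then the following rounds:

- N times: pad, pad, tick, probe_M, fill;
- for k = 0, …, m−1, with s = s_k and a = a_{k+1}: pad, pad, tick, probe_{θ_s}, step_{s,a};
- with s = s_m: pad, pad, tick, probe_{θ_s}, stop_s;
- pad, pad, final, probe_M, goal.

Let every instance run for its whole timeout, and count the seed as round 0. We check by induction that the first four requests of each round go to w and the fifth goes to u.

Since D = 5N+3, the third request of round j finds on u the instances of rounds max(0, j−N−1), …, j−1. The fourth and fifth requests find those of rounds max(0, j−N), …, j−1.

For j ≤ N the seed is present throughout, and M ≤ load(u) < 2M. In a step or stop round, the tick finds N+1 instances, and the probe and the writer find load exactly θ_s. In the last round, final finds N+1 instances, and both it and the probe find the stop. In each case the four heavy instances go to w and bring its load to the threshold in the writer's first block. The writer's second block is valid, so it goes to u.

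Finally, request pad until goal is alone on u, and then request tick. Its first block is valid. ∎

**Theorem 1.** *From a machine 𝓜 one can compute in polynomial time a two-worker APP template, with rational percentages and timeouts 1, 2, 4 and 5n−2, such that for every n ≥ 3:*

1. *if 𝓜 accepts n, an exact trace places goal and tick together on u;*
2. *if a trace with t requests respects the timeouts and places goal on u, then 𝓜 accepts n in at most t steps.*

*Proof.* Apply the construction to the sum system of Lemma 1, with N = n−1. The sum system does not depend on n, and all numbers in the table are polynomials in n. Lemmas 1, 3 and 4 give both claims. ∎

Part (1) uses only exact traces, while part (2) allows arbitrary early termination. So the lower bounds derived from Theorem 1 also hold if execution times are fixed, or are confined to intervals that end at the timeout.

## 4 Reachability and Co-Occurrence in Timed aAPP

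The matching upper bound holds for the whole of aAPP. We write |I| for the size of the input and Δ for its largest timeout.

**Lemma 5.** *For aAPP with F functions and W workers, TReach and TCoOccur are decidable in nondeterministic space O(Δ log(FW+1)) + |I|^{O(1)}.*

*Proof.* Guess the trace one label at a time. For each of the last Δ requests, store either the function and worker of its instance, or a mark saying that it has no running instance. Also store the remaining initial instances and the request number, capped at Δ+1. These data determine the configuration and the instances that must terminate next. ∎

**Theorem 2.** *With binary numbers and rational percentages, TReach and TCoOccur are EXPSPACE-complete for APP, for aAPP, and for every fragment in between. Hardness holds for the instances of one fixed two-worker APP template.*

*Proof.* Membership follows from Lemma 5 and Savitch's theorem, NSPACE(s) ⊆ DSPACE(s²) [13].

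By padding, some EXPSPACE-complete language A ⊆ {0,1}* is decidable in space O(2^{|x|}). Let n(x) be the number with binary representation 1x. Since n(x) ≥ 2^{|x|}, some machine accepts exactly the numbers n(x) ≥ 3 with x ∈ A. Take its template from Theorem 1, and map each word x of length at least two to instance n(x). ∎

The same simulation gives more precise information.

**Corollary 1.** *The following hold for two-worker APP with rational percentages.*

1. *A set S ⊆ {3, 4, …} is the set of parameters for which TReach holds in some template if and only if {1ⁿ : n ∈ S} ∈ NSPACE(n).*
2. *For every fixed template, nondeterministic space O(Δ) suffices for TReach. For some fixed template, nondeterministic space o(Δ) does not.*
3. *In some template TReach always holds, but every witness for instance n, which has O(log n) bits, contains at least 2ⁿ requests.*
4. *It is undecidable whether the target of a given template is unreachable for all n.*
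5. *With timeouts in unary, TReach and TCoOccur are PSPACE-complete.*

*Proof.* Claim (1) and the first half of (2) follow from Theorem 1 and Lemma 5.

The nondeterministic space hierarchy theorem [9, 14] provides a binary language in NSPACE(2^m) that is not in NSPACE(s(m)) for any s(m) = o(2^m). Use it as A in the proof of Theorem 2. Then Δ = Θ(2^{|x|}), which gives the second half of (2).

For (3), take a machine that enumerates all n-bit strings and then accepts. For (4), take a machine that simulates a given Turing machine on empty input and accepts if it halts within the available cells.

For (5), membership follows from Lemma 5. For hardness, fix a PSPACE-complete language. Given a word x, build a machine that writes x and runs a decision procedure for the language, and choose a sufficiently large n polynomial in |x|. ∎

## 5 Reachability and Co-Occurrence with Approximate Timeouts

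Lemma 3 relies on the exact value of D. A safety analysis might instead overestimate the timeouts and accept some false alarms.

**Definition 3 (Gap problems).** For rational ρ ≥ 1, let ρd denote the timeouts ⌊ρ·d(f)⌋. The problem ρ-TReach is to accept if TReach holds for d, and to reject if it fails for ρd. Either answer is permitted otherwise. The problem ρ-TCoOccur is defined likewise.

**Theorem 3.** *For aAPP and every integer k ≥ 1, both gap problems with ρ = 1 + 1/k are solvable in nondeterministic space k·|I|^{O(1)}. In particular, they are in PSPACE for every fixed ρ > 1.*

*Proof.* Put g_f = ⌊d(f)/k⌋ + 1. Round the deadline i + d(f) of an instance created by request i up to a multiple of g_f. This adds at most ⌊d(f)/k⌋, so it suffices to decide the problem with rounded deadlines.

Since d(f) < k·g_f, the running instances of f have at most k+2 distinct deadlines. Guess the trace while storing one binary counter for each function, worker and pending deadline, together with the request number modulo each g_f. Each of these numbers has |I|^{O(1)} bits. ∎

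With rational percentages, the factor k cannot be improved to k^{1−ε} for any ε > 0. For k = Δ+1 the gap problem is the exact problem, and Corollary 1(2) applies.

A larger gap does not bring back the linear-time algorithm.

**Theorem 4.** *For every fixed rational ρ > 1, the problems ρ-TReach and ρ-TCoOccur are PSPACE-complete for APP and for aAPP, with arbitrarily many workers. Hardness holds for APP with integer percentages and two distinct timeouts, by a reduction whose running time is polynomial also in the binary length of ρ.*

*Proof.* Membership is Theorem 3. For hardness we start from the planning problem used in [3]. There are m ≥ 1 Boolean variables, and a *state* contains one literal of each variable. An operator has a set P of precondition literals and one effect literal e. In a state containing P, it makes e true and leaves the other variables unchanged. Deciding whether a state containing given goal literals is reachable from a state S_init is PSPACE-complete [1].

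We may assume that P does not mention the variable of e. If e ∈ P, the operator changes nothing. Dropping ¬e from P only adds applications that change nothing.

*Construction.* We represent a true literal by a large pile of small instances. A *rule* is a triple r = (P_r, Z_r, e_r). Informally, it tests that the piles of P_r are large and those of Z_r are empty, and then adds to the pile of e_r. The rules are:

- (P, {¬e}, e) for each operator;
- a *refresh* rule ({ℓ}, {¬ℓ}, ℓ) for each literal ℓ;
- an *initial* rule (∅, {¬ℓ′ : ℓ′ ∈ S_init}, ℓ) for each ℓ ∈ S_init;
- a *goal* rule (P, ∅, ⋆), where P is the set of goal literals and ⋆ is a new symbol.

Note that ¬e_r ∈ Z_r whenever e_r is a literal. Put

T = ⌊ρm⌋,  h = 4T+1,  D = (2m+1)(m+2)h,  H = ⌊ρD⌋+1,  L = (T+2)H.

There is a worker X_ℓ for each literal and a worker X_⋆, all of capacity 2L. For each rule there is a worker Y_r of capacity H. Below, "50%" stands for `capacity_used` 50%.

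| Function | Occupancy | Timeout | Blocks, in order |
|---|---|---|---|
| lock_ℓ | L | m | ⟨X_ℓ ∣ count < 1⟩ |
| gate_r | H | m | ⟨X_ℓ ∣ count < h⟩ for each ℓ ∈ P_r; ⟨X_ℓ ∣ 50%⟩ for each ℓ ∈ Z_r; ⟨Y_r⟩ |
| token_r | 1 | D | ⟨Y_r⟩ ⟨X_{e_r}⟩ |

The target is to place the token of the goal rule on X_⋆.

In a trace that respects ρd, at most H−1 tokens and at most T other instances are present at any request. So Y_r is invalid for token_r exactly when it holds a gate. A worker X_ℓ holds at most one lock. Its other instances, together with a requested gate or token, occupy less than L. Hence its capacity never rejects a gate or token, and its 50% block is invalid exactly when it holds a lock.

Call a request that places token_r on X_{e_r} a *write by r*.

*From a plan to a trace that respects d.* Suppose that X_ℓ has at least h tokens for each ℓ ∈ P_r and is empty for each ℓ ∈ Z_r. Request the locks of Z_r, then gate_r, then token_r, and terminate the locks and the gate. This performs a write by r in at most m+2 requests. Call h such writes a *batch*.

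Begin with one batch of each initial rule. For each operator of the plan, with effect e, terminate the tokens on X_{¬e} and perform a batch of the operator's rule. Then perform a refresh batch for each of the m literals of the new state. End with one write by the goal rule. No token is needed over a span of more than 2m+1 batches, so the timeout D suffices.

*From a trace that respects ρd to a plan.* Consider such a trace that ends with a write by the goal rule. Let c_ℓ(t) be the number of tokens on X_ℓ at request t. It grows by at most one per request. Call ℓ *strong* at t if c_ℓ(t) > 3T.

Let request t be a write by r. A gate was placed on Y_r by some request t′ ∈ [t−T, t−1], so all the earlier blocks of that gate were invalid. Since at most T instances are not tokens:

(a) Every literal of P_r is strong at t′.

For ℓ ∈ Z_r, worker X_ℓ held a lock at t′. That lock was placed on the empty worker by a request numbered at least t−2T. Hence:

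(b) c_ℓ(t+1) ≤ 2T for every ℓ ∈ Z_r.

We also have:

(c) The numbers c_ℓ and c_{¬ℓ} never both exceed 2T.

Indeed, the first violation of (c) would immediately follow a write of one of the two literals, contradicting (b) for the other.

Call a write at t *critical* if its literal is strong at t+1 but not at t. Define states S_t, starting with S₁ = S_init. A critical write by an initial rule sets S_{t+1} = S_init. Any other critical write, by a rule r, obtains S_{t+1} from S_t by making e_r true. All remaining requests leave the state unchanged.

Every literal that is strong at t belongs to S_t. This follows by induction. A literal that becomes strong is put into the state. A critical write by r removes only literals of Z_r, and by (b) these are not strong afterwards.

We next show that every S_t is reachable in the planning instance. The only case to check is a critical write at t by a non-initial rule r with e_r ∉ S_t. Take t′ as above, so that P_r ⊆ S_{t′} by (a). A critical write at some t₁ ∈ [t′, t−1] could remove a literal of P_r in two ways, and we exclude both.

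- Suppose it uses an initial rule. By (b), each literal outside S_init has at most 2T tokens at t₁+1, and so at most 3T at every request from then up to t+1. All critical writes in (t₁, t] therefore concern literals of S_init. This gives e_r ∈ S_init = S_t, a contradiction.
- Suppose its literal is ¬ℓ for some ℓ ∈ P_r. Then c_{¬ℓ}(t₁+1) > 3T, so c_{¬ℓ}(t′) > 2T. Since ℓ is strong at t′, this contradicts (c).

Thus P_r ⊆ S_t. As e_r ∉ S_t, the rule is not a refresh rule. It comes from an operator that is applicable in S_t and produces S_{t+1}.

Applying (a) to the last write, all goal literals are strong at one request t′. They belong to the reachable state S_{t′}, so a plan exists.

For co-occurrence, add a function with occupancy 1, timeout m and the single block ⟨X_⋆⟩. It affects no test, and it can be requested right after the last write. ∎

## 6 Related Work and Discussion

The language aAPP, its transition system and the two problems come from De Palma et al. [3]. Giallorenzo, Mauro and Zavattaro [7] have since studied the corresponding question for Kubernetes. They obtain polynomial time without affinity and PSPACE-completeness with it, using black pebbling for the case of affinity alone with one capacity. Both models are untimed, and in both the source of hardness is affinity. Our lower bounds use neither affinity nor anti-affinity, and Theorem 2 goes strictly beyond PSPACE. They are consistent with [3], because the floods in its Lemma 1 need not respect timeouts. A cost-aware variant of APP [2] uses cost estimates to guide scheduling decisions. We know of no earlier complexity result for timed APP.

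The idea of storing an exponentially long tape in overlapping activities comes from temporal planning. Rintanen [12] proved concurrent temporal planning EXPSPACE-complete. Gigante, Micheli, Montanari and Scala [8] obtained the same bound over dense time, with self-overlapping actions and a minimum separation between mutually exclusive events. Planning actions can read and write Boolean variables. An APP scheduler has no variables, sees only counts and loads, and cannot stop an instance from terminating early. Moreover, a request that fails an overflow test lands on the tested worker and alters it. Lemmas 2 and 3 show that two workers suffice despite these restrictions.

The tiles in Lemma 1 are standard [5], and κ is a quadratic code with distinct differences in the style of Erdős and Turán [6]. Parfenov and Vyalyi [11] prove PSPACE- and EXP-completeness for the related task of evaluating a given term of a recurrence. The deadline rounding in Theorem 3 is a routine approximation technique.

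The untimed analysis remains useful, since a placement that it excludes is impossible under all timeouts. Our results concern the cost of removing its false alarms. Removing all of them requires exponential space in the worst case. It is PSPACE-hard even to remove those that remain false when the timeouts are stretched by an exponential factor.

## 7 Conclusion and Future Work

Under timeouts and a rate limit, APP is as hard to verify as aAPP. The table gives the complexity of reachability and co-occurrence, with rational percentages and arbitrarily many workers. The lower bounds in its last two rows need only two workers.

| Semantics | APP | aAPP |
|---|---|---|
| Untimed [3] | linear | PSPACE-complete |
| Timed, with a fixed gap ρ > 1 | PSPACE-complete | PSPACE-complete |
| Timed, unary timeouts | PSPACE-complete | PSPACE-complete |
| Timed, binary timeouts | EXPSPACE-complete | EXPSPACE-complete |

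By Proposition 1, two workers is the least possible number for APP. We have not minimised the other resources of the EXPSPACE reduction. It uses four distinct timeouts, rational percentages, and occupancies whose ratios grow polynomially with the largest timeout. The complexity with one common timeout, with integer percentages only, or with equal occupancies remains open. So does the case of a separate rate limit for each function.
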